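# Transient Error in Mismatched Networks with Adaptive Decentralized Estimation: A Sharp Law in Size, Degree and Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized gradient estimators can synchronize a network of mismatched systems to a reference. The standard Lyapunov argument bounds the transient error of a node by a multiple of $\sqrt{N/k}$, where $N$ is the number of nodes and $k$ is the common estimator gain. We determine the true worst case, up to absolute constants, for every size, maximum weighted degree and gain. The setting is an undirected network with identity inner coupling, one-sided Lipschitz dynamics and a bounded regressor, in which every node is pinned with a fixed margin and starts on the reference. When degrees are unrestricted, the gain that is necessary and sufficient for a small accuracy $\varepsilon$ has order $\min\{N\varepsilon^{-2},\ \varepsilon^{-4}\sqrt{\log(\mathrm e+N\varepsilon^2)}\}$. For every fixed gain, the worst error over all networks equals that of the uncompensated system. The matching examples use regressors that depend on the network, but the $\sqrt{\log N}$ requirement also holds, up to a factor $(\log\log N)^2$, for one fixed scalar affine plant.

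***Index terms:*** Synchronization, parameter mismatch, adaptive control, transient performance, scalability, lower bounds.

## I. Introduction

The master stability function [1] describes when identical coupled systems synchronize. When their parameters differ, the trajectories generally approach only a common neighborhood. Its radius has been estimated by linearization [2] and by Lyapunov functions [3].

Adaptation can remove this residual error, and decentralized adaptive laws have a long history [4], [5]. In [6], Manaffam, Seyedi, Vosoughi and Javidi combine pinning feedback with a gradient estimator at each node and prove convergence to a reference. In [7], they extend the analysis to distributed estimators. The Lyapunov function of [6] also gives a transient guarantee. If the network starts on the reference and each mismatch has norm at most $\delta$, then no error exceeds $\delta\sqrt{N/k}$. For $N=1$ this is the familiar rule that transients shrink as $k^{-1/2}$ [8], [9]. In a large network it asks for a gain proportional to $N$.

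Bounds on individual nodes that do not grow with $N$ are studied under the names of scalable input-to-state stability [10] and disturbance string stability, including with integral action [11]. Recent scalable designs use static feedback [12] or adaptive protocol gains [13]. In [14], noise is shown to limit the scalability of distributed integral control. These works do not treat the transient of a parameter estimator with a state-dependent regressor. For the controller of [6], we know of no earlier improvement on $\delta\sqrt{N/k}$ that holds on all undirected graphs, and of no lower bound showing that the gain must grow with $N$.

In this paper we first bound the error of each node in terms of size, degree and gain, for identity inner coupling. We then construct networks that attain the bound, up to a constant, throughout the range of these three parameters. At a fixed pinning margin and accuracy, the gain must grow with the network, and the correct order of growth is $\sqrt{\log N}$. Finally, we show that nearly the same growth is needed for a scalar plant with an unknown pole and bias.

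Several tools come from other fields. Integrating a local balance law in time is a standard device for reaction–diffusion systems with mass control [15]. The factor $\sqrt{\log N}$ enters the upper bound through the analyticity theorem of Liskevich and Perelmuter [16], [17]. The Poisson estimate and the biased random walk used below are familiar from the study of cutoff in Markov chains [18], [19]. The pulse in our lower bounds is modeled on the leading edge of a pulse in a laser amplifier [20].

### A. Notations and Symbols

Bold letters stand for vectors and matrices, and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Inequalities and absolute values of vectors are entrywise. The relation $a\lesssim b$ means $a\le Kb$ for an absolute constant $K$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Logarithms are natural, and $\mathrm e$ is their base.

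## II. System Model

We take the network of [6] with identity inner coupling,

$$\dot{\mathbf x}_i=\mathbf f(\mathbf x_i)+\mathbf G(\mathbf x_i)\boldsymbol\gamma_i+\mathbf u_i+\sum_{j=1}^N a_{ij}(\mathbf x_j-\mathbf x_i).\tag{1}$$

Here $\mathbf x_i\in\mathbb R^n$, the mismatches $\boldsymbol\gamma_i\in\mathbb R^m$ are constant, and $\mathbf f$ and the regressor $\mathbf G$ are locally Lipschitz. The reference solves $\dot{\mathbf s}=\mathbf f(\mathbf s)$. With $\mathbf e_i=\mathbf x_i-\mathbf s$, the controller of [6] with a common gain $k>0$ is

$$\mathbf u_i=-c_i\mathbf e_i-\mathbf G(\mathbf x_i)\hat{\boldsymbol\gamma}_i,\qquad \dot{\hat{\boldsymbol\gamma}}_i=k\,\mathbf G^T(\mathbf x_i)\mathbf e_i,\tag{2}$$

where $c_i\ge0$. Put $\tilde{\boldsymbol\gamma}_i=\boldsymbol\gamma_i-\hat{\boldsymbol\gamma}_i$ and $\mathbf C=\operatorname{diag}(c_i)$. The degree of node $i$ is $d_i=\sum_{j}a_{ij}$, and the Laplacian is $\mathbf L=\operatorname{diag}(d_i)-[a_{ij}]$.

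**Assumption 1.** The network is connected, $a_{ij}=a_{ji}\ge0$, and $a_{ii}=0$.

**Assumption 2.** For some $\phi\ge0$ and all $\mathbf x,\mathbf y$,
$$(\mathbf x-\mathbf y)^T[\mathbf f(\mathbf x)-\mathbf f(\mathbf y)]\le\phi\|\mathbf x-\mathbf y\|^2.$$

The corresponding condition in [6] uses a matrix $\mathbf F$. It implies this one with $\phi$ the largest eigenvalue of the symmetric part of $\mathbf F$.

**Assumption 3.** For some $g,\delta>0$, we have $\|\mathbf G(\mathbf x)\|\le g$ for all $\mathbf x$ and $\|\boldsymbol\gamma_i\|\le\delta$ for all $i$.

**Assumption 4.** For some $\lambda>0$, we have $c_i\ge\phi+\lambda$ for all $i$.

Every estimator in (2) already uses $\mathbf e_i$, so pinning every node needs no additional measurement. Our upper bound also has a version for partial pinning.

Measure time in units of $1/\lambda$, states in units of $g\delta/\lambda$, and parameters in units of $\delta$. This replaces $k$ by $kg^2/\lambda^2$ and divides $\phi$, $c_i$ and $a_{ij}$ by $\lambda$. **Except in Section IV and Appendix C, we therefore take $g=\delta=\lambda=1$.**

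For an integer $N\ge1$ and for $1\le d\le\infty$, define

$$\mathcal E(N,d,k)=\sup\ \sup_{t\ge0}\ \max_i\|\mathbf e_i(t)\|.\tag{3}$$

The outer supremum is over all systems (1)–(2) satisfying Assumptions 1–4 with at most $N$ nodes, degrees at most $d$, and $\mathbf e_i(0)=\mathbf 0$, $\hat{\boldsymbol\gamma}_i(0)=\mathbf 0$. Our aim is to determine $\mathcal E$.

We use two known facts. The first is the usual comparison principle.

**Lemma 1.** If $\mathbf M$ has nonpositive off-diagonal entries, then $\mathrm e^{-t\mathbf M}$ is entrywise nonnegative for $t\ge0$. Hence $\dot{\mathbf y}+\mathbf M\mathbf y\le\mathbf v$ implies
$$\mathbf y(t)\le \mathrm e^{-\tau\mathbf M}\mathbf y(t-\tau)+\int_0^\tau \mathrm e^{-\sigma\mathbf M}\mathbf v(t-\sigma)\,d\sigma,\qquad 0\le\tau\le t,$$
and likewise with both inequalities reversed.

**Lemma 2** ([16]; see also [17, Theorem 1]). Let $\pi$ be a positive measure on a finite set, and let $\mathbf M$ be self-adjoint and positive semidefinite on $\ell_2(\pi)$. Suppose that $\mathrm e^{-t\mathbf M}$ is nonnegative with row sums at most one for all $t\ge0$. Then, for $2\le p<\infty$, the matrix $\mathrm e^{-z\mathbf M}$ is a contraction on complex $\ell_p(\pi)$ whenever $|\arg z|<\arccos(1-2/p)$.

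## III. Analytical Results

We first give the upper bound and then show that it is attained. Both are expressed through

$$\Phi(N,d,k)=\min\left\{1,\ \frac Nk,\ \frac dk,\ \frac{d^{1/3}}{k^{2/3}},\ \frac{\log^{1/4}(\mathrm e+N/\sqrt k)}{\sqrt k}\right\}.\tag{4}$$

The Lyapunov function of [6] gives the term $N/k$.

### A. Bound on the Error of Each Node

**Theorem 1.** Let Assumptions 1–4 hold for a network with at most $N$ nodes and degrees at most $d$, where $1\le d\le\infty$. For arbitrary initial conditions, put
$$D^2=\max_i\left(\|\tilde{\boldsymbol\gamma}_i(0)\|^2+\max\{k,1\}\|\mathbf e_i(0)\|^2\right).$$
Then, for every node $i$ and all $t\ge0$,

$$\|\mathbf e_i(t)\|^2+k\int_0^t\|\mathbf e_i(\tau)\|^2d\tau\le D^2,\tag{5}$$

$$\|\mathbf e_i(t)\|^2\lesssim D^2\,\Phi(N,d,k).\tag{6}$$

Suppose that Assumption 4 is replaced by

$$(\mathbf L+\mathbf C-\phi\mathbf I)\mathbf w\ge\mathbf w\quad\text{for some }\mathbf w\text{ with }\mathbf 1\le\mathbf w\le\nu\mathbf 1.\tag{7}$$

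Then (5) holds with right side $\nu^2D^2$, and (6) holds with a constant depending only on $\nu$.

**Proof:** See Appendix A.

**Remark 1.** Inequality (5) involves neither the graph nor its size. The estimates obey no such bound. The charging step in Appendix B starts with $D\le1$ on a star with $N$ nodes and drives the estimation error of the center above $\sqrt{N/8}$.

**Remark 2.** For identity inner coupling, the hypothesis of [6, Theorem 2] is that $\mathbf L+\mathbf C-\phi\mathbf I$ is positive definite. Its lowest eigenvector is then positive and satisfies (7), after scaling, if the lowest eigenvalue is taken as $\lambda$. So Theorem 1 covers every pinning pattern allowed there, although $\nu$ and $\lambda$ may depend on the network.

### B. Optimality of the Bound

**Theorem 2.** For all $N\ge1$, $1\le d\le\infty$ and $k>0$,

$$\mathcal E(N,d,k)^2\asymp\Phi(N,d,k).\tag{8}$$

Moreover, for every $k>0$,

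$$\sup_N\mathcal E(N,\infty,k)=1.\tag{9}$$

The lower bounds hold already for weighted trees with $n=3$, $m=2$, constant $\mathbf f$, $c_i=1$, and a smooth $\mathbf G$ that depends on the tree and on $k$.

**Proof:** See Appendix B.

For unrestricted degrees and $k\ge1$, there are three regimes.

| Network size | Order of the worst error |
|---|---|
| $N\le\sqrt k$ | $\sqrt{N/k}$ |
| $\sqrt k\le N\le\sqrt k\,\mathrm e^{k^2}$ | $k^{-1/4}\log^{1/8}(\mathrm e+N/\sqrt k)$ |
| $N\ge\sqrt k\,\mathrm e^{k^2}$ | $1$ |

**Corollary 1.** There are absolute constants $\varepsilon_0,K>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$, put
$$k^\star=\min\left\{\frac N{\varepsilon^2},\ \frac{\sqrt{\log(\mathrm e+N\varepsilon^2)}}{\varepsilon^4}\right\}.$$
Then $\mathcal E(N,\infty,k)\le\varepsilon$ if $k\ge Kk^\star$, and $\mathcal E(N,\infty,k)>\varepsilon$ if $k\le k^\star/K$.

**Proof:** See Appendix B.

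**Remark 3.** In the original units, the supremum in (9) is $g\delta/\lambda$. This is also the worst error with the estimators switched off: the upper bound follows from (13) below, and a single scalar node with constant regressor approaches it. Thus, over all networks, adaptation with a fixed gain leaves the worst peak error exactly unchanged. This is consistent with [6], which concerns convergence as $t\to\infty$ on a fixed network.

**Remark 4.** The obstruction needs large degrees as well as many nodes. For fixed $d$, (6) gives the rate $k^{-1/2}$ uniformly in $N$. It also concerns a fixed pinning margin, since raising $\lambda$ lowers $g\delta/\lambda$.

The construction has two phases. First, estimation error is slowly transferred from pendant nodes to the nodes of a binary tree. Then a narrow pulse travels toward the root. Each level feeds the pulse for too short a time for its estimators to cancel the mismatch, while the contributions of successive levels add up. On a tree of depth of order $r$, the width of the pulse can be a fraction $r^{-1/2}$ of its travel time. Since $r$ can be of order $\log N$, this produces the factor $\sqrt{\log N}$.

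## IV. Analytical Example

The regressor in Theorem 2 is tailored to the network. We now fix the plant. Consider the scalar systems

$$\dot x_i=\beta_i+\alpha_ix_i+u_i+\sum_j a_{ij}(x_j-x_i),\qquad |\beta_i|\le1,\quad|\alpha_i|\le2.\tag{10}$$

This is (1) with $f=0$ and $\mathbf G(x)=[\,1\ \ x\,]$. Take $s=0$, $c_i=1$, and zero initial states and estimates. The task is to keep every state in $[-1,1]$, where $\mathbf G$ is bounded. An isolated node under (2) satisfies $|x|\le\sqrt{5/k}$, so $k=5$ is enough for it.

**Theorem 3.** There is an absolute constant $K$ such that the following hold for (10) with the controller (2).

(a) If $k\ge K\sqrt{\log(\mathrm e+N)}$, then $|x_i(t)|<1$ for all $i$ and $t$, on every $N$-node network satisfying Assumption 1.

(b) For every $k\ge2$, there are a weighted tree with $\log N\le Kk^2\log^4k$ and parameters $\alpha_i=2$, $\beta_i\in\{0,1\}$ for which some state leaves $[-1,1]$. The same conclusion holds on this tree for every input $u_i=-x_i-v_i$ that satisfies

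$$|v_i(t)|\le2k\int_0^t|x_i(\tau)|\,d\tau\tag{11}$$

as long as all states have remained in $[-1,1]$.

**Proof:** See Appendix C.

For large $N$, the gain needed on all networks with at most $N$ nodes therefore lies between constant multiples of
$$\frac{\sqrt{\log N}}{(\log\log N)^2}\qquad\text{and}\qquad\sqrt{\log N}.$$
Condition (11) also holds for unequal gains $k_i\le k$ and for estimators with leakage, so neither change removes the obstruction. The constants are not optimized, and the trees in (b) are very large.

## V. Conclusion

For undirected, fully pinned networks with identity inner coupling, we have determined the order of the worst transient error of the decentralized compensator of [6]. With unrestricted degrees, the Lyapunov estimate has the correct order only while $N\lesssim\sqrt k$. A gain of order $\sqrt{\log N}$ is necessary and sufficient for a fixed small accuracy, and no fixed gain improves the worst peak over all networks. General inner coupling matrices are not covered by these results.

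## Appendix A: Proof of Theorem 1

**Local inequalities.** Put $q_i=\|\mathbf e_i\|^2$, $h_i=\|\tilde{\boldsymbol\gamma}_i\|^2$, $\mathbf M=\mathbf L+\mathbf I$ and $\mathbf P(\tau)=\mathrm e^{-\tau\mathbf M}$. The matrix $\mathbf P(\tau)$ is nonnegative with row sums $\mathrm e^{-\tau}$. Hence $\mathbf M^{-1}=\int_0^\infty\mathbf P(\tau)d\tau$ is nonnegative.

Since $2\mathbf e_i^T(\mathbf e_j-\mathbf e_i)\le q_j-q_i$, Assumptions 2 and 4 give

$$\dot q_i+(\mathbf M\mathbf q)_i+q_i\le2\mathbf e_i^T\mathbf G(\mathbf x_i)\tilde{\boldsymbol\gamma}_i=-\dot h_i/k.\tag{12}$$

The middle expression is at most $2\sqrt{q_ih_i}$. Therefore, for every $T>0$,

$$\dot{\mathbf q}+\mathbf M\mathbf q\le\mathbf h,\qquad \dot{\mathbf q}+\mathbf M\mathbf q\le\frac{\mathbf q}{2T}+2T\mathbf h.\tag{13}$$

Summing (12) shows that $\sum_i(kq_i+h_i)$ is nonincreasing, which is the Lyapunov argument of [6]. Solutions thus exist for all $t\ge0$, and the case $D=0$ is trivial. Dividing $\mathbf q$ and $\mathbf h$ by $D^2$, we may assume $D=1$. Then

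$$\sum_jq_j(t)\le N/k.\tag{14}$$

**An auxiliary vector.** Define
$$\mathbf z(t)=\mathbf 1-k\int_0^t\mathbf q(\tau)\,d\tau.$$
Integrating (12) and using $\mathbf M\mathbf 1=\mathbf 1$ gives

$$k\mathbf q+\mathbf h\le\mathbf M\mathbf z.\tag{15}$$

In particular $\mathbf M\mathbf z\ge\mathbf 0$, so $\mathbf z\ge\mathbf 0$. Since $\dot{\mathbf z}=-k\mathbf q$, we obtain

$$\mathbf 0\le\mathbf z\le\mathbf 1,\qquad\dot{\mathbf z}+\mathbf M\mathbf z\ge\mathbf h.\tag{16}$$

Compare (16) with the first inequality in (13). As $\mathbf q(0)\le\mathbf z(0)$, Lemma 1 gives $\mathbf q\le\mathbf z$. This is (5).

Inequalities (15) and (16) also give $kq_i\le1+d_i\le2d$. Together with (5) and (14), this accounts for the first three terms of (4).

**Averaging over a time window.** Fix $0<T\le1$. By (16) and Lemma 1,
$$\int_0^\tau\mathbf P(\sigma)\mathbf h(t-\sigma)\,d\sigma\le\mathbf z(t)-\mathbf P(\tau)\mathbf z(t-\tau)\le\mathbf 1.$$
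Apply Lemma 1 to the second inequality in (13), with the matrix $\mathbf M-\mathbf I/(2T)$. This gives

$$\mathbf q(t)\le \mathrm e\,\big[\mathbf P(\tau)\mathbf q(t-\tau)+2T\mathbf 1\big],\qquad0\le\tau\le\min\{t,2T\}.\tag{17}$$

Fix a node $i$ and a threshold $\eta\in[0,1]$. Put
$$\rho_j(\tau)=\max\{P_{ij}(\tau)-\eta,0\},\qquad V=\int_T^{2T}\sum_j|\rho_j'(\tau)|\,d\tau.$$
Suppose that $t\ge2T$. We use $P_{ij}\le\eta+\rho_j$, the bound (14), and the identity $kq_j(t-\tau)=\frac{d}{d\tau}z_j(t-\tau)$. Integration by parts gives

$$\begin{aligned}\int_T^{2T}\sum_jP_{ij}(\tau)q_j(t-\tau)\,d\tau&\le\frac{\eta NT}k+\frac1k\int_T^{2T}\sum_j\rho_j(\tau)\frac d{d\tau}z_j(t-\tau)\,d\tau\\&\le\frac{\eta NT+1+V}k,\end{aligned}$$

because $0\le z_j\le1$ and $\sum_j\rho_j\le1$. Averaging (17) over $\tau\in[T,2T]$ now yields

$$q_i(t)\le \mathrm e\left[2T+\frac{\eta N}k+\frac{1+V}{kT}\right].\tag{18}$$

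This also holds for $t<2T$: take $\tau=t$ in (17) and use $q_j(0)\le1/k\le1/(kT)$.

**The fourth term of (4).** We may assume $\sqrt k\le d\le k^2$, since otherwise this term exceeds $d/k$ or $1$. Take $\eta=0$. The matrix $\mathbf Q=\mathbf I-\mathbf M/(d+1)$ is nonnegative with row sums at most one. With $\mu=(d+1)\tau$,
$$\mathbf P(\tau)=\sum_{l\ge0}\mathrm e^{-\mu}\frac{\mu^l}{l!}\mathbf Q^l,\qquad\mathbf P'(\tau)=\sum_{l\ge0}\mathrm e^{-\mu}\frac{\mu^l}{l!}\,\frac{l-\mu}\tau\,\mathbf Q^l.$$
A Poisson variable with mean $\mu$ has variance $\mu$, so $\sum_j|P_{ij}'(\tau)|\le\sqrt\mu/\tau$. Hence $V\le\sqrt{2dT}$. Choose $T=d^{1/3}k^{-2/3}$. Then $T\le1$ and $dT\ge1$, and (18) gives
$$q_i(t)\lesssim T+\frac{\sqrt{d/T}}k=2T.$$

**The fifth term of (4).** Take
$$\eta=(\mathrm e+N/\sqrt k)^{-1},\qquad\Lambda=\log(1/\eta)\ge1,\qquad p=2+\Lambda.$$
The half-angle of the sector in Lemma 2 has sine $2\sqrt{p-1}/p>1/\sqrt p$. The sector therefore contains the closed disc of radius $\tau/\sqrt p$ about $\tau$. Lemma 2 with counting measure and Cauchy's estimate give
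$$\|\mathbf P'(\tau)\|_{\ell_p\to\ell_p}\le\sqrt p/\tau.$$

The set $S=\{j:P_{ij}(\tau)>\eta\}$ has at most $1/\eta$ elements. Let $v_j$ be the sign of $P_{ij}'(\tau)$ for $j\in S$, and zero otherwise. Then $\|\mathbf v\|_p\le\eta^{-1/p}\le\mathrm e$. For almost every $\tau$,

$$\sum_j|\rho_j'(\tau)|=(\mathbf P'(\tau)\mathbf v)_i\le\|\mathbf P'(\tau)\mathbf v\|_p\le\frac{\mathrm e\sqrt p}\tau.\tag{19}$$

Thus $V\lesssim\sqrt\Lambda$. Choose $T=\Lambda^{1/4}k^{-1/2}$. If $T>1$, then $q_i\le T$ by (5). Otherwise (18) applies, and $\eta N/k\le k^{-1/2}\le T$ gives
$$q_i(t)\lesssim T+\frac{\sqrt\Lambda}{kT}=2T.$$
This completes the proof of (6).

**Partial pinning.** Assume (7), and put $\mathbf y_i=\mathbf e_i/w_i$. Then
$$\frac1{w_i}\sum_ja_{ij}(\mathbf e_j-\mathbf e_i)=\sum_j\frac{a_{ij}w_j}{w_i}(\mathbf y_j-\mathbf y_i)-\frac{(\mathbf L\mathbf w)_i}{w_i}\mathbf y_i.$$
Redefine $q_i=\|\mathbf y_i\|^2$ and $h_i=\|\tilde{\boldsymbol\gamma}_i\|^2/w_i^2$. Let $\mathbf M$ be the identity plus the Laplacian with weights $a_{ij}w_j/w_i$. By (7), inequality (12) holds with its middle expression divided by $w_i^2$, and (13) follows as before.

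The new degrees are at most $\nu d$, and $\mathbf M$ is self-adjoint and positive definite for the measure $\pi_i=w_i^2\in[1,\nu^2]$. Summing (12) against $\pi$ gives (14). In (19) we use the $\ell_p(\pi)$ norm, which dominates each coordinate and satisfies $\|\mathbf v\|_{\ell_p(\pi)}\le\nu\mathrm e$. All other steps are unchanged. Finally, $\|\mathbf e_i\|^2\le\nu^2q_i$ and $\Phi(N,\nu d,k)\le\nu\Phi(N,d,k)$. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

The upper bounds in (8) and (9) follow from Theorem 1, since $D\le1$. The lower bounds need two lemmas.

Fix a network and put $\mathbf M=\mathbf L+\mathbf I$. For a piecewise continuous forcing $\mathbf v$ on $[0,t_1]$, define

$$\dot{\mathbf y}+\mathbf M\mathbf y=\mathbf v,\quad\mathbf y(0)=\mathbf 0,\qquad h_i(t)=1-2k\int_0^tv_iy_i\,d\tau.\tag{20}$$

Call $\mathbf v$ *admissible* if $h_i>0$ and $v_i^2\le h_i$ on $[0,t_1]$ for every $i$.

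**Lemma 3.** Let $\mathbf v$ be admissible and let $\epsilon>0$. There is a system (1)–(2) on this network, of the form stated in Theorem 2 and with the initial conditions in (3), that satisfies Assumptions 2–4 and has
$$\|\mathbf e_i(t_1)\|\ge|y_i(t_1)|-\epsilon,\qquad\|\tilde{\boldsymbol\gamma}_i(t_1)\|\ge\sqrt{h_i(t_1)}-\epsilon\qquad\text{for all }i.$$

*Proof.* Put $\theta_i=\sqrt{h_i}$ and $\chi_i=v_i/\theta_i\in[-1,1]$. Then

$$\dot y_i=-(\mathbf M\mathbf y)_i+\chi_i\theta_i,\qquad\dot\theta_i=-k\chi_iy_i,\qquad\theta_i(0)=1.\tag{21}$$

We must generate the signals $\chi_i$ from one common regressor. Take $c_i=1$, $\mathbf s(t)=(t,0,0)^T$ and
$$\mathbf f=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad\mathbf G(\mathbf x)=\begin{bmatrix}0&0\\1&0\\0&\chi(x^{(1)},x^{(2)})\end{bmatrix},\qquad\boldsymbol\gamma_i=\begin{bmatrix}\beta_i\\\sigma\end{bmatrix}.$$
Here $0<\sigma<1$, the $\beta_i$ are distinct with $\beta_i^2+\sigma^2\le1$, and the function $\chi$, with $|\chi|\le1$, is chosen below. Assumptions 2–4 hold with $\phi=0$.

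The first coordinate of every node equals $t$. The second coordinates $\zeta_i(t)$, together with the first components of the estimation errors, solve a linear time-invariant system that does not involve $\chi$. They are analytic, and $\dot\zeta_i(0)=\beta_i$. So the set $Z$ of times in $[0,t_1]$ at which two of them agree is finite.

Approximate each $\chi_i$ in $L^1$ by a smooth function $\tilde\chi_i$ with values in $[-1,1]$ and compact support in $(0,t_1)\setminus Z$. On the union of these supports, the $\zeta_i$ are separated by more than $2\varrho$ for some $\varrho>0$. Let $J$ be smooth and supported in $[-1,1]$, with $0\le J\le1$ and $J(0)=1$. Set
$$\chi(t,\zeta)=\sum_i\tilde\chi_i(t)\,J\!\left(\frac{\zeta-\zeta_i(t)}\varrho\right).$$
At most one summand is nonzero at any point. Hence $\chi$ is smooth, $|\chi|\le1$, and $\chi(t,\zeta_i(t))=\tilde\chi_i(t)$.

The third coordinates and the second components of the estimation errors now equal $\sigma$ times the solution of (21) with coefficients $\tilde\chi_i$. By Gronwall's inequality, they converge uniformly to $(y_i,\theta_i)$ as $\sigma\to1$ and the $L^1$ errors tend to zero. ∎

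For an integer $r\ge1$ and a number $T>0$, let $\mathcal T(r,T)$ be the complete binary tree of depth $5r$ with all edge weights equal to $a=r/T$. Denote its root by $o$. Let $X_\tau$ be the level at time $\tau$ of the random walk that starts at $o$ and crosses each incident edge at rate $a$. The transition matrix of this walk is $\mathrm e^{-\tau\mathbf L_{\mathcal T}}$, where $\mathbf L_{\mathcal T}$ is the Laplacian of the tree.

**Lemma 4.** For $0<\xi\le3r$,
$$\Pr\big(|X_\tau-a\tau|\le\xi+1\text{ for all }\tau\le T\big)\ge1-3r/\xi^2.$$

*Proof.* Put $\varphi(\ell)=\ell-1+2^{-\ell}$. Then $\varphi(0)=0$ and $\ell-1<\varphi(\ell)\le\ell$, and the increments of $\varphi$ lie in $(0,1)$. At every level $0\le\ell<5r$, the drift of $\varphi(X_\tau)$ is

$$2a(1-2^{-\ell-1})-a(1-2^{-\ell})=a.\tag{22}$$

So $\varphi(X_\tau)-a\tau$, stopped on reaching level $5r$, is a martingale. Its jumps have size at most one and rate at most $3a$, so its second moment at time $T$ is at most $3r$.

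By Doob's inequality, with probability at least $1-3r/\xi^2$ its absolute value stays below $\xi$ on $[0,T]$. On this event the stopped walk has $\varphi<4r<\varphi(5r)$. It is therefore never stopped on $[0,T]$, and the claim follows. ∎

**The network.** Fix an integer $b\ge1$. Start from either a single node $o$ or the tree $\mathcal T(r,T)$, and call these nodes *hubs*. Attach $b-1$ pendant nodes to each hub by edges of weight one.

**Charging.** We first reach a state with $\mathbf y=\mathbf 0$ and $h_i=B\ge b/8$ at every hub. If $b=1$, the initial state has this property with $B=1$.

If $b\ge2$, take a smooth function $\omega_0$ with compact support in $(0,1)$ and $k\int\omega_0^2=1/16$. Put $\omega(t)=t_0^{-1/2}\omega_0(t/t_0)$. On $[0,t_0]$, prescribe $y_i=\omega$ at the hubs and $y_i=2\omega$ at the pendant nodes. The edges between hubs contribute nothing, and (20) gives

$$\begin{aligned}v_{\rm hub}&=\dot\omega-(b-2)\omega,&\qquad h_{\rm hub}&=1-k\omega^2+2k(b-2)\int_0^t\omega^2,\\v_{\rm pend}&=2\dot\omega+3\omega,&h_{\rm pend}&=1-4k\omega^2-12k\int_0^t\omega^2.\end{aligned}$$

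All $h_i$ are at least $1/4-4k\omega^2$, and $\omega,\dot\omega\to0$ uniformly as $t_0\to\infty$. The forcing is therefore admissible for large $t_0$. At time $t_0$ we have $\mathbf y=\mathbf 0$, $h_{\rm pend}=1/4$, and $h_{\rm hub}=B=(b+6)/8$.

**The pulse.** Measure time from the end of the charging phase. Given $\Delta>0$, put
$$A=\sqrt{\frac B{1+4k\Delta T}}.$$
On $[0,T]$, give a hub at level $\ell$ the forcing $v_i=A$ when $|T-t-\ell/a|\le\Delta$, and zero otherwise. Give the pendant nodes no forcing. For a single hub, read $\ell/a$ and $X_\tau/a$ as zero.

By Lemma 1, $0\le y_i\le AT$. Each hub is forced for a time at most $2\Delta$, so
$$h_i\ge B-4k\Delta TA^2=A^2.$$
The values $h_i$ at the pendant nodes do not change. Thus the forcing remains admissible.

The pendant states are nonnegative, so the vector of hub states satisfies $\dot{\mathbf y}+(\mathbf L_{\mathcal T}+b\mathbf I)\mathbf y\ge\mathbf v$. Lemma 1 gives

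$$y_o(T)\ge A\int_0^T\mathrm e^{-b\tau}\Pr\big(|\tau-X_\tau/a|\le\Delta\big)\,d\tau.\tag{23}$$

**Proof of (9).** Take $b=1$, fix $T$, and put $\xi=r^{2/3}$ and $\Delta=(\xi+1)/a$. As $r\to\infty$, we have $\Delta\to0$ and $A\to1$. By Lemma 4, the right side of (23) tends to $1-\mathrm e^{-T}$. Apply Lemma 3 and let $T\to\infty$.

**Proof of (8).** Take $T=1/b$. A single hub gives a star with $b$ nodes and degrees at most $b-1$. With $\Delta=T$, the probability in (23) is one, and

$$y_o(T)^2\gtrsim\frac{bT^2}{1+4kT^2}\gtrsim\min\left\{\frac1b,\frac bk\right\}.\tag{24}$$

The tree $\mathcal T(r,1/b)$ gives a network with at most $2^{6r}b$ nodes and degrees at most $4rb$. Take $\xi=3\sqrt r$ and $\Delta=4\sqrt r/a=4T/\sqrt r$. The probability in (23) is then at least $2/3$, and

$$y_o(T)^2\gtrsim\frac{bT^2}{1+16kT^2/\sqrt r}\gtrsim\min\left\{\frac1b,\frac{b\sqrt r}k\right\}.\tag{25}$$

It remains to choose $b$ and $r$. Write $\Phi=\Phi(N,d,k)$ and $\psi=\sqrt k\,\Phi/2$.

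*Case $k<1$.* Use (24) with $b=1$. It gives $y_o(T)^2\gtrsim1\ge\Phi$.

*Case $k\ge1$ and $\psi\le1$.* Use the star with $b=\lfloor\min\{N,d,\sqrt k\}\rfloor$. It meets the size and degree constraints, and the minimum in (24) equals
$$\frac bk\ge\frac12\min\left\{\frac Nk,\frac dk,\frac1{\sqrt k}\right\}\ge\frac\Phi4.$$

*Case $\psi>1$.* By (4),
$$\psi\le\sqrt k/2,\qquad8\psi^3\sqrt k\le d,\qquad16\psi^4\le\log(\mathrm e+N/\sqrt k).$$
Take $r=\lceil\psi^4\rceil\le2\psi^4$ and $b=\lfloor\sqrt k/\psi\rfloor\ge\sqrt k/(2\psi)$. The degrees are at most $4rb\le8\psi^3\sqrt k\le d$. The number of nodes is at most
$$2^{6r}b\le\mathrm e^{9\psi^4}\sqrt k\le(\mathrm e^{16\psi^4}-\mathrm e)\sqrt k\le N.$$
The minimum in (25) is at least $\psi/(2\sqrt k)=\Phi/4$.

In each case, Lemma 3 gives $\mathcal E^2\gtrsim\Phi$. ∎

**Proof of Corollary 1.** Let $\varepsilon<1$, and put $x=N\varepsilon^2$ and $u=k\varepsilon^4$. The inequality $\Phi(N,\infty,k)\le\varepsilon^2$ holds exactly when $u\ge x$ or $u\ge u_0$, where $u_0$ is the unique positive solution of
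$$u_0^2=\log(\mathrm e+x/\sqrt{u_0}).$$
Since $u_0\ge1$, we have $u_0^2\le\log(\mathrm e+x)$. Also $\mathrm e+x\le\sqrt{u_0}\,\mathrm e^{u_0^2}\le\mathrm e^{2u_0^2}$. Hence $u_0\asymp\sqrt{\log(\mathrm e+x)}$, and the threshold value of $k$ has order $k^\star$. Multiplying $\varepsilon$ by a constant changes $k^\star$ by at most a constant factor, so (8) gives the result. ∎

## Appendix C: Proof of Theorem 3

**(a)** Replace $\mathbf G$ by $[\,1\ \ \operatorname{sat}(x)\,]$, where $\operatorname{sat}$ clips to $[-1,1]$. Assumptions 1–4 then hold with $g=\sqrt2$, $\delta=\sqrt5$ and $\lambda=1$. After rescaling, (6) gives
$$x_i(t)^2\lesssim k^{-1/2}\log^{1/4}(\mathrm e+N)\qquad(k\ge1).$$
For $K$ large, this forces $|x_i(t)|<1$. The clipping is then never active, so the solution also solves the original system.

**(b)** While the states lie in $[-1,1]$, the controller (2) satisfies (11), because
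$$v_i(t)=k\int_0^tx_i\,d\tau+kx_i(t)\int_0^tx_i^2\,d\tau.$$
It is therefore enough to treat inputs satisfying (11). Put
$$T=2\log k+40,\qquad r=\lceil10^7kT^2\rceil^2,\qquad\kappa=\sqrt r/T,$$
so that $10^7kT\le\kappa\le2\cdot10^7kT$. Use the tree $\mathcal T(r,T)$, for which $\log N\lesssim r\lesssim k^2\log^4k$. Set $\alpha_i=2$ everywhere. Set $\beta_i=1$ at the levels $\ell\ge r-5\sqrt r$, and $\beta_i=0$ elsewhere.

Suppose that all states remain in $[-1,1]$ on $[0,T]$. They satisfy
$$\dot{\mathbf x}=(\mathbf I-\mathbf L)\mathbf x+\boldsymbol\beta-\mathbf v.$$
We compare $\mathbf x$ with the uncompensated solution
$$\bar{\mathbf x}(t)=\int_0^t\mathrm e^\tau\mathrm e^{-\tau\mathbf L}\boldsymbol\beta\,d\tau.$$
For $\tau\in[T-1/\kappa,T]$ we have $a\tau\ge r-\sqrt r$. Lemma 4 with $\xi=3\sqrt r$ shows that $X_\tau\ge r-5\sqrt r$ with probability at least $2/3$. Hence

$$\bar x_o(T)\ge\frac{2\mathrm e^{T-1}}{3\kappa}\ge\frac{\mathrm e^T}{5\kappa}.\tag{26}$$

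For a node $i$ at level $\ell$, put
$$\omega_i=\exp\left(6+\frac{\varphi(\ell)-r}{\sqrt r}\right).$$
Then $\boldsymbol\beta\le\boldsymbol\omega$. By (22) and the inequality $\mathrm e^u\le1+u+u^2$ for $|u|\le1$,
$$-\mathbf L\boldsymbol\omega\le\left(\frac a{\sqrt r}+\frac{3a}r\right)\boldsymbol\omega=\left(\kappa+\frac3T\right)\boldsymbol\omega.$$
This also holds at the leaves, where the left side is negative. Lemma 1 gives

$$\mathrm e^{-\tau\mathbf L}\boldsymbol\omega\le\mathrm e^3\mathrm e^{\kappa\tau}\boldsymbol\omega,\qquad0\le\tau\le T.\tag{27}$$

Define
$$\mathbf w(t)=\kappa^{-1}\mathrm e^{(1+\kappa)t}\boldsymbol\omega,\qquad R=\max_{i,\ 0\le t\le T}\frac{|x_i(t)|}{w_i(t)}<\infty.$$
By (27), $\mathbf 0\le\bar{\mathbf x}\le\mathrm e^3\mathbf w$. By (11), $|\mathbf v|\le2kR\,\mathbf w/\kappa$. Using (27) again,

$$|\mathbf x(t)-\bar{\mathbf x}(t)|\le\int_0^t\mathrm e^\tau\mathrm e^{-\tau\mathbf L}|\mathbf v(t-\tau)|\,d\tau\le\frac{2\mathrm e^3kT}\kappa R\,\mathbf w(t)\le2\mathrm e^310^{-7}R\,\mathbf w(t).\tag{28}$$

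It follows that $R\le\mathrm e^3+R/2$, so $R\le2\mathrm e^3$.

At the root, $w_o(T)=\mathrm e^{6+T}/\kappa$, because $\kappa T=\sqrt r$. Since $4\mathrm e^{12}10^{-7}<1/10$, inequalities (26) and (28) give
$$x_o(T)\ge\frac{\mathrm e^T}{10\kappa}\ge\frac{\mathrm e^T}{2\cdot10^8kT}\ge\frac{\mathrm e^{T/2}}{2\cdot10^8k}=\frac{\mathrm e^{20}}{2\cdot10^8}>1,$$
where we used $\mathrm e^{T/2}\ge T$. This contradicts the supposition that all states remain in $[-1,1]$. ∎
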